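# Power Lower Bounds for Semidefinite Approximation of Convex Multiplicative Programs and Convex Semialgebraic Sets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the price of accuracy when a nonconvex problem is relaxed to a semidefinite program with auxiliary variables. We exhibit one product of positive convex functions, with conic quadratic data and a fixed but large number of factors and variables, for which this price is a power of $1/\epsilon$. For small $\epsilon$, every underestimating function within $\epsilon$ of its convex envelope needs a semidefinite description of size at least $\epsilon^{-1/65}$. The same bound holds for approximating one compact convex semialgebraic set. Hence the Helton–Nie conjecture remains false when an error $\epsilon$ and a size polynomial in $\log(1/\epsilon)$ are allowed. The proof makes an arbitrary semidefinite factorization smooth by averaging, and then counts zeros of determinants. Two extensions are given. Linear approximations of the $3\times3$ positive semidefinite matrices of trace one need size $\Omega(\epsilon^{-1/4})$, and exact semidefinite descriptions of the correlation polytope in $\nu$ binary variables need size $2^{\Omega(\nu)}$.

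**Key words.** global minimization, convex multiplicative function, underestimating function, semidefinite lift, extension complexity, sum of squares.

## 1. Introduction

Kuno and Konno [16] minimized a product of two convex functions by adding an auxiliary variable and refining an underestimating function. Products of several factors were treated in [17]. The experiments of [16] show two kinds of behavior. As the tolerance $\epsilon$ falls from $10^{-3}$ to $10^{-7}$, the average number of branchings for a pure product rises only from 5.3 to 6.2. With an additive term and a weaker underestimating function, it rises from about 51 to about 2962. This raises the question of how good an underestimating function can be when auxiliary variables may be used freely. The ideal is the convex envelope [20]. Can the envelope of a fixed problem always be approximated within $\epsilon$ by a program of size polynomial in $\log(1/\epsilon)$?

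One group of earlier results suggests that it can. Ben-Tal and Nemirovski [1] approximated the disc by a linear program of size $O(\log(1/\epsilon))$, and thereby every second-order cone of fixed dimension. Similarly economical descriptions are known for the matrix logarithm [10] and for standard cyclic polytopes of fixed dimension [2].

A second group gives obstructions, but of other kinds. Helton and Nie [15] conjectured that every convex semialgebraic set has an exact semidefinite description, and Scheiderer [22] disproved this. Fawzi [8] showed that the $3\times3$ positive semidefinite cone has no exact conic quadratic description. Neither theorem excludes approximations of logarithmic size. The lower bounds of [4, 11] for linear programs, and of Lee, Raghavendra and Steurer [19] for semidefinite programs, need the dimension to grow. The power lower bounds in fixed dimension of [5, 12, 18] concern generic or random polytopes, or are obtained by counting. We know of no earlier bound exceeding all powers of $\log(1/\epsilon)$ for a fixed semialgebraic set, even for linear programs.

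We will answer the question in the negative. Size $\epsilon^{-1/65}$ is necessary for one convex multiplicative function, although its factors and its feasible region all have exact conic quadratic descriptions. It is also necessary for one convex semialgebraic set, namely the convex hull of the monomials of degree at most four on $[0,1]^{19}$. Our example has many factors, and the case of two factors in continuous variables is not settled. Also, the bounds concern a single relaxation that is accurate everywhere. They do not limit an adaptive method that needs accuracy only near a minimizer.

The starting point of the proof is Scheiderer's observation that a semidefinite description yields local sums of squares at generic points (see also [9]). To make this quantitative, one must control how irregular a description can be. We do so by adding variables over which any description can be averaged into a smooth one of the same size.

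Section 2 reduces the problem to matrix factorizations and carries out the averaging. Section 3 proves the lower bounds in fixed dimension. In Section 4 we apply averaging to products of two linear functions. This gives (i) a quantitative form of Fawzi's theorem, and (ii) the bound $2^{\Omega(\nu)}$ for semidefinite descriptions of the correlation polytope, where [19] gives $2^{\Omega(\nu^{2/13})}$.

## 2. Underestimation in a Higher Dimensional Space

### 2.1. DEFINITION OF THE PROBLEM

Consider the problem

$$
\left|\begin{array}{ll}\text{minimize} & f_0(x)+g_0(x),\qquad g_0(x)=f_1(x)\cdots f_p(x)\\ \text{subject to} & x\in X,\end{array}\right. \tag{2.1}
$$

where $X$ is compact and convex, $f_0$ is linear, and $f_1,\dots,f_p$ are continuous, positive and convex on $X$. A convex function $U\le g_0$ on $X$ is called an *$\epsilon$-tight underestimating function* if

$$
\inf_X\,(f_0+U)\ \ge\ \min_X\,(f_0+g_0)-\epsilon\qquad\text{for every linear } f_0. \tag{2.2}
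$$

This holds whenever $U$ is within $\epsilon$ of the convex envelope of $g_0$.

Let $\mathcal S^r_+$ be the cone of real positive semidefinite matrices of order $r$. A *lift of size $r$* of a nonempty convex set $K$ expresses $K$ as an affine image of $\mathcal S^r_+\cap E$, where $E$ is an affine subspace. The lift is *linear* if $E$ consists of diagonal matrices. It is *conic quadratic* if $E$ consists of block diagonal matrices with fixed blocks of order at most two. A lift of a function means a lift of its epigraph. Arbitrary real coefficients are allowed.

An *$\epsilon$-factorization of size $r$* of a function $M(u,v)$ consists of matrices $P(u),Q(v)\in\mathcal S^r_+$ such that

$$
|\operatorname{tr}P(u)Q(v)-M(u,v)|\le\epsilon\qquad\text{for all } u,v. \tag{2.3}
$$

No regularity of $P$ or $Q$ is assumed.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $e(\theta)=\exp(2\pi i\theta)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $r$, on $\epsilon$, or on the particular lift or factorization.

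### 2.2. PROPERTIES OF FACTORIZATIONS

The next two lemmas are standard. The first goes back to Yannakakis [24] (see [11, 14]), and the second is a variant of the rescaling in [5]. We include their short proofs.

LEMMA 2.1. *Suppose that $K$ has a lift of size $r$.*

(i) *Let $u$ range over $K$, and let $h$ range over the affine functions nonnegative on $K$. Then $h(u)$ has an exact factorization of size $r+1$.*

(ii) *Let $K_0$ be within Hausdorff distance $\epsilon>0$ of $K$. Let $u$ range over $K_0$, and let $h$ range over the $\Lambda$-Lipschitz affine functions nonnegative on $K_0$. Then $h(u)$ has a $3\Lambda\epsilon$-factorization of size $r+1$.*

*In both cases the factorization has the block structure of the lift, with one more block of order one.*

*Proof.* (i) Let $\pi$ be the affine map of the lift. Replace the product of semidefinite blocks by its smallest face containing all feasible matrices. This face is again such a product, with blocks no larger, and $E$ meets its relative interior. By conic duality there are $Q_0\succeq0$ and $\beta\ge0$ such that $h(\pi(Y))=\operatorname{tr}YQ_0+\beta$ for all feasible $Y$. Choose a feasible $Y$ with $\pi(Y)=u$, and put $P=Y\oplus1$ and $Q=Q_0\oplus\beta$.

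(ii) Choose $u'\in K$ with $\|u'-u\|\le2\epsilon$. Apply (i) to $u'$ and $h+\Lambda\epsilon$. □

LEMMA 2.2. *Suppose that $P(u),Q(v)\in\mathcal S^r_+$ and $\operatorname{tr}P(u)Q(v)\le M_0$ for all $u,v$. Without changing these products or the size, we may assume that*

$$
\operatorname{tr}P(u)\le M_0,\qquad \operatorname{tr}Q(v)\le r. \tag{2.4}
$$

*Proof.* We may suppose that the products do not all vanish. Take a factorization of the same products of least size; it can be padded with zeros at the end. The matrices $P(u)$ have no common null vector, since otherwise both families could be compressed to its orthogonal complement. Hence some average of them is positive definite, and so the $Q(v)$ are bounded. Likewise, some average of the $Q(v)$ is positive definite.

Maximize the determinant over the closed convex hull of the $Q(v)$. After a congruence of the $Q(v)$ and the dual congruence of the $P(u)$, the maximizer is $I$. Then $\operatorname{tr}P(u)I\le M_0$. The derivative of $\log\det$ at $I$ in the direction $Q(v)-I$ is nonpositive, which gives the second bound. □

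### 2.3. SMOOTHING BY AVERAGING

The following estimate is the classical smoothing property of the Radon transform, also known as velocity averaging [13]. A hat denotes the Fourier transform in the last argument, and $|\xi|$ is the maximum norm.

LEMMA 2.3. *Let $Q(A,b)$ be a bounded measurable function on $[0,1]^{m\times n}\times R^m$, with bounded support and with real or complex matrix values. Put*

$$
T(x,y)=\int Q(A,\,y-Ax)\,dA. \tag{2.5}
$$

*Then for every $\xi\ne0$,*

$$
\int_{[0,1]^n}\|\hat T(x,\xi)\|^2dx\ \le\ \min\{1,|\xi|^{-n}\}\int\|\hat Q(A,\xi)\|^2dA. \tag{2.6}
$$

*Proof.* We have $\hat T(x,\xi)=\int\hat Q(A,\xi)\,e(-\xi^{\top}Ax)\,dA$. The Cauchy–Schwarz inequality gives the bound with factor 1.

Now choose $j$ with $|\xi_j|=|\xi|$, and let $a$ be the $j$th row of $A$. Fix the other rows. Up to a scalar of modulus one, the integral over $a$ is the Fourier transform of $a\mapsto\hat Q(A,\xi)$ at the point $\xi_jx$. By Plancherel's theorem, its squared norm integrates over $x\in R^n$ to $|\xi|^{-n}\int\|\hat Q(A,\xi)\|^2da$. Applying Cauchy–Schwarz to the integral over the other rows completes the proof. □

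Let $F$ be a nonnegative form of degree $2d$ in $m$ variables. We will study the function

$$
M(x,y;A,b)=F(y-Ax-b), \tag{2.7}
$$

where $(x,y)\in[0,1]^n\times[0,1]^m$ and $(A,b)\in[0,1]^{m\times n}\times[-n,1]^m$.

THEOREM 2.4. *Let $n=2k+m+1$ and $0<\epsilon\le1$. Suppose that (2.7) has an $\epsilon$-factorization of size $r$. Then there are maps $P,T:[0,1]^m\to\mathcal S^r_+$ such that*

$$
|\operatorname{tr}P(y)T(y')-F(y'-y)|\le2\epsilon,\qquad \operatorname{tr}P(y)\le C. \tag{2.8}
$$

*Moreover, $T$ is $k$ times continuously differentiable, and its derivatives of orders $0,\dots,k$ have norm at most $Cr$.*

*Proof.* Normalize the factorization by Lemma 2.2. Partition the range of $(A,b)$ into finitely many small boxes, and replace $Q$ on each box by one of its values there. If the boxes are small enough, we obtain a $2\epsilon$-factorization with $Q$ measurable. Put $Q=0$ for $b\notin[-n,1]^m$, and define $T$ by (2.5).

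Let $y'\in[0,1]^m$. The vector $b=y'-Ax$ lies in $[-n,1]^m$, and $y-Ax-b=y-y'$ does not depend on $A$. Since $F$ is even, $P(x,\cdot)$ and $T(x,\cdot)$ satisfy (2.8) for every $x\in[0,1]^n$.

By (2.6), Plancherel's theorem and $\|Q\|\le r$,

$$
\int_{[0,1]^n}\int(1+|\xi|^n)\,\|\hat T(x,\xi)\|^2\,d\xi\,dx\ \le\ 2(n+1)^mr^2.
$$

Fix an $x$ at which the inner integral obeys this bound. Since $n-2k>m$, Cauchy–Schwarz gives

$$
\int(1+|\xi|)^k\,\|\hat T(x,\xi)\|\,d\xi\le Cr.
$$

Thus $T(x,\cdot)$ agrees almost everywhere with a function having the stated smoothness. By continuity, this function is positive semidefinite and satisfies (2.8) on the whole cube. □

## 3. Lower Bounds in Fixed Dimension

### 3.1. TWO LEMMAS ON FINITE DIFFERENCES

Write $\Delta_tg(y)=g(y+t)-g(y)$. The first lemma says that a bounded algebraic function of moderate degree has small high-order differences at most points. Arguments of this type are familiar from Bombieri and Pila [3].

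LEMMA 3.1. *Let $R$ and $D$ be real polynomials in one variable of degree at most $\delta$, where $\delta\ge1$. Suppose that $D>0$ on $[0,s]$, and that $g=R/\sqrt D$ satisfies $|g|\le\Gamma$ there. Let $q\ge1$ be an integer and let $0<qt\le\theta$. Then*

$$
|\Delta_t^qg(y)|\le\Gamma\,(2qt/\theta)^q \tag{3.1}
$$

*for all $y\in[0,s-qt]$ outside a set of measure at most $10q\delta\theta$.*

*Proof.* By induction, $g^{(q)}=R_qD^{-q-1/2}$ with $\deg R_q\le(q+1)\delta$. Put $\Lambda=\Gamma(2q/\theta)^q$. The subset of $[0,s]$ on which $|g^{(q)}|>\Lambda$ is defined by $R_q^2>\Lambda^2D^{2q+1}$. It therefore consists of at most $(2q+2)\delta+1\le5q\delta$ intervals.

Recall that $\Delta_\tau^qg(y)=\tau^qg^{(q)}(\zeta)$ for some $\zeta\in[y,y+q\tau]$. If one of the intervals were longer than $\theta$, the step $\tau=\theta/q$ would give a difference of absolute value greater than $2^q\Gamma$. This contradicts $|g|\le\Gamma$.

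If (3.1) fails at $y$, then $[y,y+qt]$ meets one of the intervals. Such points $y$ have total measure at most $5q\delta(\theta+qt)\le10q\delta\theta$. □

The second lemma is a finite and stable test for sums of squares. Let $\nabla_l$ be the difference operator with unit step in the $l$th coordinate.

LEMMA 3.2. *Suppose that $F$ is not a sum of squares of polynomials. Let $q>d$ and $Z=\{0,1,\dots,2q\}^m$. There is $\kappa>0$ such that no map $G$ from $Z$ to a Euclidean space, of any dimension, satisfies*

$$
\bigl|\,\|G(z)\|^2-F(z)\bigr|\le\kappa,\qquad \|\nabla_l^qG(z)\|\le\kappa\quad(l=1,\dots,m), \tag{3.2}
$$

*where each inequality is required wherever its left side is defined.*

*Proof.* Suppose that such maps exist for arbitrarily small $\kappa$. Their values may be taken in $R^{|Z|}$ and are bounded. A limit of them satisfies (3.2) with $\kappa=0$.

Interpolate this limit on $\{0,\dots,q-1\}^m$ by a polynomial map $\tilde G$ of degree less than $q$ in each variable. The recurrences $\nabla_l^qG=0$, used one coordinate at a time, give $G=\tilde G$ on $Z$. The polynomial $\|\tilde G\|^2-F$ has degree at most $2q$ in each variable and vanishes on $Z$. Hence it is zero, and $F$ is a sum of squares. □

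### 3.2. THE SIZE OF A FACTORIZATION

We can now prove the central estimate.

THEOREM 3.3. *Let $F$ be a nonnegative form of degree $2d$ in $m$ variables which is not a sum of squares. Let $k>2d$ be an integer, let $n=2k+m+1$, and let*

$$
0<\alpha<\frac{k-2d}{2d\,(3k+1)}. \tag{3.3}
$$

*For all sufficiently small $\epsilon>0$, every $\epsilon$-factorization of (2.7) has size greater than $\epsilon^{-\alpha}$.*

*Proof.* By (3.3) we can choose $\gamma$, then $\sigma$, and then an integer $q>d$, such that

$$
2d\alpha<\gamma<\frac{k-2d}{3k+1},\qquad \frac{2d+\gamma}{k}<\sigma<1-3\gamma,\qquad q(1-\sigma-3\gamma)>d+\frac{3\gamma}2. \tag{3.4}
$$

Take $Z$ and $\kappa$ from Lemma 3.2, and put

$$
t=(4\epsilon/\kappa)^{1/(2d)},\qquad s=t^\sigma.
$$

Suppose that a factorization of size $r\le\epsilon^{-\alpha}$ exists. For small $\epsilon$ we have $r\le t^{-\gamma}$ and $s\le1$. Let $P$ and $T$ be given by Theorem 2.4. We will construct a map satisfying (3.2).

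*Step 1: a matrix polynomial.* On $[0,s]^m$, the Taylor polynomial of $T$ of degree $k-1$ at the origin differs from $T$ by at most $\eta=Crs^k$ in norm. Add $2\eta I$ to this polynomial and call the result $S$. Then

$$
\eta I\preceq S-T\preceq3\eta I\qquad\text{on }[0,s]^m.
$$

So $S$ is positive definite on this cube, and its diagonal entries are at most $Cr$. For $y,y'\in[0,s]^m$, (2.8) gives

$$
|\operatorname{tr}P(y)S(y')-F(y'-y)|\le2\epsilon+Crs^k. \tag{3.5}
$$

*Step 2: its Cholesky factor.* Write $S=LL^{\top}$, where $L$ is lower triangular with positive diagonal. Then $|L_{ij}|\le\sqrt{S_{ii}}\le C\sqrt r$. For $i\ge j$,

$$
L_{ij}=\frac{R_{ij}}{\sqrt{D_{j-1}D_j}}. \tag{3.6}
$$

Here $D_j$ is the $j$th leading principal minor of $S$, with $D_0=1$, and $R_{ij}$ is the minor with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Hence Lemma 3.1 applies to each $L_{ij}$ on each segment of the cube parallel to an axis, with $\delta=2kr$ and $\Gamma=C\sqrt r$.

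*Step 3: a good base point.* Put $\theta=c_0sr^{-3}$ with a small constant $c_0\le1/4$. Since $r^3t/s\le t^{1-\sigma-3\gamma}\to0$, we have $qt\le\theta$ for small $\epsilon$. Choose $y_0$ uniformly at random in $[0,s/2]^m$. Then $y_0+tZ\subset[0,s]^m$.

Fix an entry $(i,j)$, a direction $l$, and $z\in Z$ with $z_l\le q$. Condition on all coordinates of $y_0$ except the $l$th. By Lemma 3.1, the bound (3.1) for $L_{ij}$ at $y_0+tz$ in direction $l$ fails with probability at most $40qkr\theta/s$.

There are at most $m|Z|r^2$ such events, so their total probability is at most $40qkm|Z|c_0$. Choose $c_0$ to make this less than one, and fix a point $y_0$ at which none of them occurs. Summing squares over the entries, we find that all the $q$th differences of $z\mapsto L(y_0+tz)$ on $Z$ have norm at most

$$
Cr^{3/2}(r^3t/s)^q. \tag{3.7}
$$

*Step 4: the contradiction.* Define

$$
G(z)=t^{-d}\,P(y_0)^{1/2}L(y_0+tz),\qquad z\in Z.
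$$

Then $\|G(z)\|^2=t^{-2d}\operatorname{tr}P(y_0)S(y_0+tz)$. By (3.5) and the homogeneity of $F$,

$$
\bigl|\,\|G(z)\|^2-F(z)\bigr|\le\frac\kappa2+Ct^{\sigma k-\gamma-2d}.
$$

By (3.7) and $\operatorname{tr}P(y_0)\le C$,

$$
\|\nabla_l^qG(z)\|\le Ct^{\,q(1-\sigma-3\gamma)-d-3\gamma/2}.
$$

Both exponents of $t$ are positive by (3.4). For small $\epsilon$ the map $G$ therefore satisfies (3.2), contrary to Lemma 3.2. □

EXAMPLE 1. The form of Choi and Lam [6],

$$
F(z)=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4,
$$

is nonnegative and is not a sum of squares. With $k=5$ we have $n=15$, and every $\alpha<1/64$ is admissible. In this case (2.7) is a family of nonnegative quartic polynomials, with bounded coefficients, in the 19 variables $u=(x,y)$. As $k$ grows, the admissible exponents approach $1/12$. □

### 3.3. MULTIPLICATIVE FUNCTIONS AND SEMIALGEBRAIC SETS

The fourth powers of affine functions span the polynomials of degree at most four in $u\in R^{19}$. Choose a basis $\ell_1^4,\dots,\ell_J^4$ of this kind, where $J=\binom{23}4$, scaled so that $|\ell_j|\le1/2$ on $[0,1]^{19}$. Define

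$$
X=\{(u,w)\mid u\in[0,1]^{19},\ \ \ell_j(u)^4\le w_j\le1/2,\ \ j=1,\dots,J\}, \tag{3.8}
$$

$$
g_0(u,w)=\prod_{j=1}^J\,(1+\ell_j(u))\cdot(1-\ell_j(u))\cdot(1+\ell_j(u)^2)\cdot\frac1{1-w_j}. \tag{3.9}
$$

All $4J$ factors are positive, smooth and convex on $X$. Each factor has a conic quadratic lift, and so does $X$.

THEOREM 3.4. *For all sufficiently small $\epsilon$, every lift of an $\epsilon$-tight underestimating function of (3.9) on (3.8) has size at least $\epsilon^{-1/65}$.*

*Proof.* The $j$th group of four factors equals $1+(w_j-\ell_j^4)/(1-w_j)$. Hence on $X$,

$$
g_0\ge1+\sum_j(w_j-\ell_j^4), \tag{3.10}
$$

and $g_0=1$ when $w_j=\ell_j^4$ for all $j$.

For each $(A,b)$, expand the polynomial of Example 1 as $M(u;A,b)=\sum_j\beta_j\ell_j(u)^4$. The coefficients satisfy $|\beta_j|\le C_0$ for a constant $C_0$. Put $f_0=C_0^{-1}\sum_j\beta_jw_j$. By (3.10),

$$
f_0+g_0\ \ge\ 1+\frac{M(u;A,b)}{C_0}+\sum_j\Bigl(1+\frac{\beta_j}{C_0}\Bigr)(w_j-\ell_j^4)\ \ge\ 1\qquad\text{on }X.
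$$

Let $U$ be $\epsilon$-tight, with a lift of size $r$. By (2.2), the affine function

$$
h(u,w,\tau)=C_0\,(f_0+\tau-1+\epsilon)
$$

is nonnegative on the epigraph of $U$. Since $U\le g_0$, this epigraph contains the point $(u,(\ell_j(u)^4)_j,1)$ for every $u\in[0,1]^{19}$. At that point $h=M(u;A,b)+C_0\epsilon$.

Lemma 2.1(i) now gives a $C_0\epsilon$-factorization of $M$ of size $r+1$. Apply Theorem 3.3 with $1/65<\alpha<1/64$. □

Let $\chi(u)$ be the vector of all monomials of degrees one to four in $u\in R^{19}$. Define

$$
K_0=\operatorname{conv}\chi([0,1]^{19}),\qquad \Pi_N=\operatorname{conv}\chi(\{0,1,\dots,N\}^{19}). \tag{3.11}
$$

The set $K_0$ is compact, convex and semialgebraic. The $\Pi_N$ are integral polytopes in a fixed dimension, whose vertices have $O(\log N)$ bits.

THEOREM 3.5. (i) *For all sufficiently small $\epsilon$, every lift of a convex set within Hausdorff distance $\epsilon$ of $K_0$ has size at least $\epsilon^{-1/65}$. Some such set has a linear lift of size $O(\epsilon^{-19/2})$.*

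(ii) *For all sufficiently large $N$, every lift of $\Pi_N$ has size at least $N^{1/33}$.*

*Proof.* Each polynomial of Example 1 is an affine function of $\chi(u)$. These functions are nonnegative on $K_0$ and have bounded Lipschitz constants. The lower bound in (i) follows from Lemma 2.1(ii) and Theorem 3.3.

A diagonal scaling maps $\Pi_N$ onto the convex hull of $\chi$ over the grid of mesh $1/N$ in the unit cube. Multilinear interpolation on the cells of the grid shows that this polytope is within $CN^{-2}$ of $K_0$. Together with the lower bound in (i), this proves (ii). The polytope has at most $(N+1)^{19}$ vertices, which gives the upper bound in (i). □

## 4. Products of Two Linear Functions

We next apply averaging to the products $z\cdot z$ and $z(z-1)$, where $z$ is affine. The first is an obstruction to linear and conic quadratic lifts. The second is nonnegative on the integers, and is an obstruction to all semidefinite lifts.

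### 4.1. LINEAR AND CONIC QUADRATIC LIFTS

Let $\Sigma_j=\{Y\in\mathcal S^j_+\mid\operatorname{tr}Y=1\}$. The set $\Sigma_2$ is a disc. A regular $N$-gon has a linear lift of size $O(\log N)$ [1, 12], so $\Sigma_2$ has linear approximations of size $O(\log(1/\epsilon))$. We show that this fails at the next order. The proof compares point–line incidences at two nearby offsets, in the spirit of Roth's method for the Heilbronn problem (see [7]).

THEOREM 4.1. *Let $\epsilon$ be sufficiently small, and let $K$ be a convex set within Hausdorff distance $\epsilon$ of $\Sigma_3$. Every linear lift of $K$ has size at least $c\,\epsilon^{-1/4}$. Every conic quadratic lift of $K$ has size at least $c\,\epsilon^{-1/4}/\log(1/\epsilon)$.*

*Proof.* For $x,a,b\in[0,1]$ and $y\in[0,3]$, put $v=(1,x,y)^{\top}$ and $w=(-b,-a,1)^{\top}$. Apply Lemma 2.1(ii) to the points $vv^{\top}/\|v\|^2$ and the functions $Y\mapsto w^{\top}Yw$, and multiply $P$ by $\|v\|^2\le11$. A linear lift of size $r$ then gives nonnegative functions $\phi_j,\psi_j$ with

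$$
\Bigl|\sum_{j=1}^{r+1}\phi_j(x,y)\psi_j(a,b)-(y-ax-b)^2\Bigr|\le\delta,\qquad\delta=C\epsilon. \tag{4.1}
$$

As in Theorem 2.4, we may take these functions piecewise constant. Put $t=2\sqrt\delta\le1$, and define

$$
\mathcal J(\phi,\psi)=\int_{[0,1]^3}\bigl[\phi(x,ax+b+t)-\phi(x,ax+b)\bigr]\,\psi(a,b)\,dx\,da\,db.
$$

By (4.1),

$$
\sum_j\mathcal J(\phi_j,\psi_j)\ge t^2-2\delta=2\delta. \tag{4.2}
$$

Consider first complex functions with $|\phi|,|\psi|\le1$, extended by zero. Let $T$ be the average (2.5) of $\psi$, with $m=n=1$. Then

$$
\mathcal J(\phi,\psi)=\int_0^1\!\!\int\phi(x,y)\,[T(x,y-t)-T(x,y)]\,dy\,dx.
$$

We have $|e(\xi t)-1|^2\le4\pi t|\xi|$. By (2.6) and Plancherel's theorem, the bracket has squared $L^2$ norm at most $4\pi t$. Therefore

$$
|\mathcal J(\phi,\psi)|\le\sqrt{12\pi t}. \tag{4.3}
$$

At every point used in the definition of $\mathcal J$, (4.1) gives $0\le\phi_j\psi_j\le5\delta$. The Cauchy distribution has characteristic function $\exp(-|\cdot|)$. Hence at these points

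$$
\phi_j\psi_j=5\delta\int_{-\infty}^{\infty}\Bigl(\frac{\phi_j}{5\delta}\Bigr)^{i\omega}\psi_j^{\,i\omega}\,\frac{d\omega}{\pi(1+\omega^2)},
$$

where $0^{i\omega}$ is read as 0. Applying (4.3) for each $\omega$ gives $|\mathcal J(\phi_j,\psi_j)|\le5\delta\sqrt{12\pi t}$. Comparison with (4.2) yields $r+1\ge c\,\epsilon^{-1/4}$.

A conic quadratic lift of size $r$ gives (4.1) with at most $r+1$ terms $\operatorname{tr}P_jQ_j$, each of order at most two. Each term is nonnegative and hence bounded by a constant. By Lemma 2.2 we may assume that $\operatorname{tr}P_j\le C$ and $\operatorname{tr}Q_j\le2$.

The set $\{P\in\mathcal S^2_+\mid\operatorname{tr}P\le C\}$ is within $\epsilon/r$ of a pyramid over a regular polygon, which has a linear lift of size $O(\log(r/\epsilon))$. Apply Lemma 2.1(ii) to each term. We obtain (4.1) with $O(r\log(r/\epsilon))$ scalar terms and $\delta=O(\epsilon)$. Thus $r\log(r/\epsilon)\ge c\,\epsilon^{-1/4}$, and the second assertion follows. □

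### 4.2. ZERO-ONE VARIABLES

The correlation polytope is

$$
\mathrm{COR}(\nu)=\operatorname{conv}\{vv^{\top}\mid v\in\{0,1\}^\nu\}.
$$

It has a linear lift of size $2^\nu$. To obtain an exponential lower bound we need a discrete counterpart of Lemma 2.3. Razborov [21] used spectral estimates to approximate averages of a matrix by polynomials. Exponentially large weights with small Fourier coefficients appear in Sherstov [23]. Here such weights leave room for exponentially many zeros of a determinant.

Put

$$
\lambda(\theta)=\sqrt{(1+|\cos\pi\theta|)/2},
$$

which is the operator norm of $\frac12\begin{bmatrix}1&1\\1&e(-\theta)\end{bmatrix}$.

LEMMA 4.2. *For all integers $n\ge1$ and $W\ge2$, there are weights $w_1,\dots,w_n\in\{1,\dots,W\}$ such that*

$$
\int_{1/W\le|\theta|\le1/2}\ \prod_{j=1}^n\lambda(w_j\theta)\,d\theta\ \le\ 2^{-n/25}. \tag{4.4}
$$

*Proof.* Let $w$ be uniform on $\{1,\dots,W\}$. For $\theta$ in the range of integration, summing a geometric series gives $|\mathbb E\,e(w\theta)|\le1/(2W|\theta|)\le1/2$. Hence $\mathbb E\cos^2\pi w\theta\le3/4$. Two applications of Jensen's inequality give

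$$
\mathbb E\,\lambda(w\theta)\le\sqrt{(1+\sqrt3/2)/2}<0.97<2^{-1/25}.
$$

For independent weights, (4.4) therefore holds in expectation. □

THEOREM 4.3. *For all sufficiently large $\nu$, every lift of $\mathrm{COR}(\nu)$ has size at least $2^{\nu/203}$.*

*Proof.* All constants in this proof are absolute. Let $\mu$ be the largest even integer with $101\mu\le\nu$, and put

$$
n=100\mu,\qquad W=2^\mu,\qquad H=\sqrt W,\qquad B=(n+2)W.
$$

Take the weights of Lemma 4.2. Regard $n$ coordinates of $v$ as a vector $x\in\{0,1\}^n$, and $\mu$ others as the binary digits of an integer $y\in[0,W-1]$. For $a\in\{0,1\}^n$ and an integer $b\in[-nW,W]$, put

$$
z=y-\sum_jw_ja_jx_j-b.
$$

The product $z(z-1)$ is an affine function of $vv^{\top}$. It lies in $[0,B^2]$ at every vertex, because $z$ is an integer. Set the unused coordinates of $v$ to zero. By Lemmas 2.1 and 2.2, a lift of size $r-1$ gives matrices in $\mathcal S^r_+$ with

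$$
\operatorname{tr}P(x,y)Q(a,b)=z(z-1),\qquad\operatorname{tr}P\le B^2,\qquad\operatorname{tr}Q\le r.
$$

We claim that $r\ge H/5$ for large $\nu$. Since $H\ge2^{\nu/202-1}$, this proves the theorem. We may assume that $r\le H$.

Put $Q(a,b)=0$ for all other integers $b$. For $y'\in\mathbb Z$, define

$$
T(x,y')=2^{-n}\sum_aQ\Bigl(a,\ y'-\sum_jw_ja_jx_j\Bigr)\succeq0.
$$

For integers $y,y'\in[0,H]$ we have

$$
\operatorname{tr}P(x,y)T(x,y')=(y-y')(y-y'-1). \tag{4.5}
$$

Taking Fourier series in the last argument gives

$$
\hat T(x,\theta)=2^{-n}\sum_a\hat Q(a,\theta)\prod_je(-\theta w_ja_jx_j).
$$

At most $B$ values of $b$ contribute to $\hat Q$, so both $\|\hat Q\|$ and $\|\hat T\|$ are at most $Br$. The map from $\hat Q(\cdot,\theta)$ to $\hat T(\cdot,\theta)$ is a tensor product of $2\times2$ matrices of norms $\lambda(w_j\theta)$. Hence the average of $\|\hat T(x,\theta)\|$ over $x$ is at most $Br\prod_j\lambda(w_j\theta)$. By (4.4), we can fix $x$ such that

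$$
\int_{1/W\le|\theta|\le1/2}\|\hat T(x,\theta)\|\,d\theta\ \le\ BrW^{-4}\ \le\ CnW^{-5/2}. \tag{4.6}
$$

The remaining frequencies define a real symmetric matrix function of a real variable,

$$
V(y')=\int_{|\theta|<1/W}\hat T(x,\theta)\,e(\theta y')\,d\theta,\qquad\text{with}\quad\|V^{(6)}\|\le CnrW^{-6}.
$$

On $[0,H]$, its Taylor polynomial of degree five at the origin has error at most $Cnr(H/W)^6\le CnW^{-5/2}$. By (4.6), this polynomial is within $\eta=CnW^{-5/2}$ of $T(x,y')$ at every integer $y'\in[0,H]$. Add $2\eta I$ to it and call the result $S$. At these integers,

$$
\eta I\preceq S(y')-T(x,y')\preceq3\eta I,
$$

and in particular $S(y')$ is positive definite.

Fix an integer $y\in[1,H]$. By (4.5), the polynomial

$$
y'\mapsto\operatorname{tr}P(x,y)S(y')-(y-y')(y-y'-1)
$$

is bounded by $3\eta B^2\le Cn^3W^{-1/2}$ at the integers of $[0,H]$. Its degree is at most five. Interpolating at six consecutive integers of $[0,H]$ that include $y-1$ and $y$, we obtain

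$$
\operatorname{tr}P(x,y)S(y-\tfrac12)\le-\tfrac14+Cn^3W^{-1/2}<0
$$

for large $\nu$. So $S(y-\frac12)$ has a negative eigenvalue, whereas $S(y)$ is positive definite. It follows that $\det S$ has a zero in $(y-\frac12,y)$.

This holds for $y=1,\dots,H$. Since $\det S$ is a nonzero polynomial of degree at most $5r$, we conclude that $H\le5r$. □

We have not optimized the exponents or the dimensions. The least dimension in which a power lower bound as in Theorem 3.5 can hold remains undetermined, as does the least number of conic quadratic factors for Theorem 3.4.
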